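# The Price of Time-Invariance: Selective Copying Takes Θ(log log L) Diagonal Linear RNN Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Mehta and Berant observed that Diagonal Linear RNNs (DLR) learn to copy values from fixed positions, but struggle when the positions are marked in the input. This task, Select or *selective copying*, later became a standard argument for abandoning time-invariant state space models. In this work, we determine the depth it requires, with no restriction on the state size. Suppose that a random half of $L$ positions is marked. One layer with a context-dependent step size solves the task exactly. We show that a time-invariant stack also solves it, using a constant number of kernels per layer and $O(\log\log L)$ layers. Our main result is a matching lower bound: with polylogarithmic width and gradient norms, any stack of depth below $(1-\delta)\log_3\log L$ has vanishing $R^2$. This holds for arbitrary kernels and arbitrary smooth position-wise maps. At a fixed depth $d$, the required width or gradient norm is $L^{2^{-\Theta(d)}}$. Some bound on the gradients is necessary, as two layers suffice without one.

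## 1 Introduction

State space models (SSMs) such as S4 [GGR22] alternate long convolutions with position-wise maps. Gupta, Mehta and Berant [GMB22] simplified them to DLR by removing the discretization step, and tested the result on a suite of atomic tasks. They hypothesized that such layers succeed when a few fixed kernels describe the task, and fail when the kernels must vary with the input. Their clearest example is Select, where the marked elements of a sequence must be output in order. At length 4096, a six-layer DLR scored $R^2=0$, against $R^2=1$ when the marks were the same in every sample. Gu and Dao [GD23] later used selective copying to motivate Mamba, which makes the discretization step depend on the input.

The usual explanation is that a fixed kernel cannot supply a variable delay. That argument covers one convolution, but not a stack, which can count marks and use the counts to gate later layers. How many layers does time-invariance actually cost?

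Existing theory does not answer this. Memory bounds [JBKM24, AEZ+24, ZLWS26, CDMS26] apply to selective models too, and say nothing when the state is as long as the input, as in the experiments above. The depth bounds of [AEZ+24] for associative recall count polynomial degree, so they require low-degree position-wise maps. The separations between selective and time-invariant recurrences in [COW+24, HSM+25] do not give depth bounds for general nonlinear stacks. On the positive side, Nishikawa and Suzuki [NS25] show that a convolution between feed-forward layers can retrieve one token for one query. Select asks for a number of simultaneous retrievals proportional to the length.

In this work we show that the cost is $\Theta(\log\log L)$ layers, provided gradients do not explode. To our knowledge, neither a growing lower bound at unrestricted state size nor a sublogarithmic-depth construction at small width was known.

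We first prove the lower bound. It uses only that the mixing across positions is linear and independent of the input, so it also covers bidirectional SSMs and gated convolutions. We then give a unidirectional construction. Its basic step moves many blocks at once, each by its own context-dependent amount, using two layers and a constant number of kernels. Thus context dependence alone is no obstacle. What makes Select hard is that its displacements fluctuate at every scale.

To summarize, we separate one selective layer from every constant-depth time-invariant stack of subpolynomial width and gradient norm. We also determine the depth that closes the gap, as a function of the width and the density of marks.

## 2 Method

### 2.1 DLR stacks

A DLR with parameters $\Lambda,w\in\mathbb C^N$ computes

$$z_t=\mathrm{diag}(\Lambda)z_{t-1}+\mathbf 1\cdot v_t,\qquad u_t=\mathrm{Re}\sum_i w_iz_{t,i}.$$

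This is convolution with the kernel $(\mathrm{Re}\sum_i w_i\lambda_i^j)_{j\ge0}$. On sequences of length $T$, every real causal kernel is obtained by taking $\Lambda$ to be the $T$-th roots of unity [GMB22]. We therefore specify kernels directly.

A *stack* of depth $d\ge1$ and width $H\ge2$ maps an input $u^0$ to an output $y$ by

$$v^\ell_t=\phi_\ell(t,u^{\ell-1}_t)\in\mathbb R^H,\qquad u^\ell=W_\ell v^\ell\quad(1\le\ell\le d),\qquad y_t=\phi_{d+1}(t,u^d_t)\in\mathbb R. \tag{1}$$

Each $\phi_\ell(t,\cdot)$ is an arbitrary continuously differentiable map, and each $W_\ell$ is a fixed linear map on $\mathbb R^{TH}$. In a *DLR stack*, $W_\ell$ convolves each channel with its own causal kernel, so $H$ is the number of kernels per layer. The maps $\phi_\ell$ cover positional encodings, GELU, gating, layer normalization and feed-forward layers of any size. Residual connections are channels with the identity kernel.

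**Gain.** Call $u^0,v^1,u^1,\dots,v^d,u^d,y$ the *stages*. A stack has *gain* at most $G\ge1$ if, on every input of the task, the gradient of any coordinate of a stage with respect to any earlier stage has Euclidean norm at most $G$.

### 2.2 The Select task

Let $L=sM$ for an integer $s\ge2$, and let $T=L+M$. The values $x_1,\dots,x_L$ are independent $\mathcal N(0,1)$ variables. Independently, $p(1)<\dots<p(M)$ is a uniformly random $M$-subset of $\{1,\dots,L\}$, with indicator $m_t$. The input is $u^0_t=(x_t,m_t)$, followed by $M$ zeros. The score is

$$R^2=1-\frac1M\sum_{r=1}^M\mathbb E\,(y_{L+r}-x_{p(r)})^2 .$$

This is the task of [GMB22], without their division of $x$ by $\|x\|_\infty$.

### 2.3 A context-dependent step needs one layer

**Proposition 1.** *Let $\Lambda$ consist of the $M$-th roots of unity and let $w=\mathbf 1/M$. Put $\Delta_t=m_t$ for $t\le L$ and $\Delta_t=1$ for $t>L$. Then the recurrence $z_t=\mathrm{diag}(\Lambda)^{\Delta_t}z_{t-1}+\mathbf 1\cdot m_tx_t$, with $z_0=0$, solves Select exactly.*

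Indeed, the coefficient of $x_{p(r')}$ in output $L+r$ is $M^{-1}\sum_i\lambda_i^{M+r-r'}$, which is $1$ if $r'=r$ and $0$ otherwise. All transitions are unitary, and every output has gradient norm at most $1$ with respect to $x$.

## 3 Results

**High-level overview.** Table 1 summarizes the case $s=2$. Throughout, $C$ denotes a sufficiently large absolute constant. Proofs are in §A.

| Model | Width | Gain | Depth |
|---|---|---|---|
| Context-dependent step | $1$ | $1$ | $1$ |
| Any fixed mixing | polylog $L$ | polylog $L$ | at least $(1-o(1))\log_3\log L$ |
| DLR stack | $O(1)$ | $O(\log^2L)$ | $O(\log\log L)$ |
| DLR stack | $O(\log L)$ | $O(\log^4L)$ | $2\log_2\log L+O(1)$ |
| DLR stack | $3$ | unrestricted | $2$ |

*Table 1: Depth for reaching a fixed $R^2\in(0,1)$ on Select.*

### 3.1 Shallow stacks fail

**Theorem 1.** *Every stack of depth $d$, width $H$ and gain at most $G$ satisfies*

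$$R^2\le C\,(2GH)^{d+3}\,(s\log L)^{1/4}\,M^{-3^{-d}/12}.$$

*This remains true if every position-wise map is given the entire set of marks.*

The Jacobian of a stack alternates fixed matrices with input-dependent *gates*. We ask what happens when heavy Gaussian noise is added to the gates. If the routing survives, it can be recovered from data that reveal almost nothing about the marks, which is impossible. If it does not survive, the variance formula shows that a weaker routing exists which ignores at least one of the gates. Each gate removed in this way roughly cubes the success rate. Once all gates are removed, the success rate can be at most about $M^{-1/2}$.

The variance calculation is in the spirit of classical simulations of quantum query algorithms [AA15, BGGS21], which estimate such matrix products by randomizing their factors.

### 3.2 Doubly logarithmic depth suffices

**Theorem 2.** *Let $L$ be sufficiently large and $M\ge L^{3/4}$. There are DLR stacks that are exact with probability at least $1-1/L$, have $R^2\ge1-1/L$, and have the following parameters.*

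*(a) Width $C$, gain at most $Cs\log^2L$, and depth at most $C(\log\log L+\log s)$.*

*(b) Any given width $H\ge C\log L$, gain at most $(sH)^4$, and depth at most*

$$\min\Big\{2\log_2\log L+C,\ \ C\log\Big(2+\frac{\log L}{\log(sH)}\Big)\Big\}.$$

Among $k$ consecutive marks, the deviation from even spacing is about $s\sqrt k$. We cut them into groups of about $\sqrt k$ marks, move each group rigidly into place, and recurse. The same square-root recursion underlies interpolation search [PIA78]. To move the groups we use Bluestein's expression of a Fourier transform as a convolution [Blu70], which Harvey and van der Hoeven [HvdH25] used to reduce matrix transposition to multiplication.

The position-wise maps in the construction use arithmetic, sines and cosines, and rounding to $O(\log L)$-bit integers. They are richer than the single GELU of [GMB22]. For fixed marks, they are linear in the values.

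### 3.3 The depth of Select

**Corollary 1.** *Fix a target $R^2\in(0,1)$, let $M\ge L^{3/4}$, and let $L\to\infty$. For DLR stacks:*

1. *With width $H\ge C\log L$ and gain at most $(sH)^4$, the least depth is $\Theta\big(\log(2+\log L/\log(sH))\big)$.*
2. *Let $s=2$ and fix $\delta\in(0,1)$. For any bounds $H\ge C$ and $G\ge C\log^2L$ that are at most $\exp((\log L)^{1-\delta})$, the least depth is $\Theta(\log\log L)$.*
3. *Let $s=2$ and fix $d\ge C$. The least value of $\max(H,G)$ at depth $d$ is $L^{2^{-\Theta(d)}}$.*

*Proof.* Taking logarithms in Theorem 1 gives
$$\log M=O\big(3^d\,[\,d\log(GH)+\log(s\log L)\,]\big),$$
which implies all three lower bounds. The upper bounds follow from Theorem 2. For the third, take $H=\lceil L^{2^{-cd}}\rceil$ with $c>0$ small. ∎

### 3.4 The gain cannot be ignored

**Proposition 2.** *For every $\varepsilon>0$, a DLR stack of depth $2$ and width $3$ has mean squared error at most $\varepsilon$ for every set of marks. It is linear in the values.*

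This stack uses a Gaussian kernel and gates whose range is exponential in $L^2$. Hence no argument that ignores magnitudes can prove Theorem 1.

## 4 Conclusion

On Select, a context-dependent step size is worth $\Theta(\log\log L)$ time-invariant layers of small width and gain. This confirms the hypothesis of [GMB22] at every constant depth, and shows that very slowly growing depth overcomes it.

Our results concern expressivity and are asymptotic, so they do not explain the training failure reported at $M=32$. The lower bound uses real-valued inputs, and the upper bound uses random marks. Discrete tokens, worst-case marks, gain that is an arbitrary polynomial in $L$, and the leading constant remain open.

## A Supplemental Material

### A.1 Random marks

Put $p(0)=0$. In the *independent model*, each positive integer is marked with probability $1/s$, and $p(r)$ is the $r$-th mark. The gaps are then independent geometric variables of mean $s$.

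Conditioning on exactly $M$ marks in $[1,L]$ gives the distribution of Select. Since $M$ is the mode of this count, the conditioning multiplies probabilities by at most $L+1\le 2L$.

A *guess* is a nonnegative $M\times L$ matrix $Q$ with row sums at most $1$. Its *success* is
$$\sigma(Q,p)=\frac1M\sum_rQ(r,p(r)).$$

**Claim 1.** *For a fixed guess $Q$ and any $q>0$, $\ \Pr[\sigma(Q,p)\ge q]\le4L\,e^{-q^2M/256}$.*

*Proof.* Assume $q\le1$, work in the independent model, and extend $Q$ by zeros. For $|\theta|\le\pi$, the characteristic function $f$ of a gap satisfies

$$|f(\theta)|^2=\frac1{1+4s(s-1)\sin^2(\theta/2)}\le e^{-2\sin^2(\theta/2)}\le e^{-2\theta^2/\pi^2}.$$

By Fourier inversion, a sum of $u$ gaps takes any given value with probability at most $u^{-1/2}$. So $X_r=Q(r,p(r))\in[0,1]$ has conditional mean at most $(r-r')^{-1/2}$ given the first $r'<r$ marks.

We now follow Khas'minskii's moment argument [Kha59]. Put $\lambda=q/64$, $\gamma=16\lambda^2$ and $r_0=0$. Then

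$$
\begin{aligned}
\mathbb E\,e^{\frac\lambda2\sum_rX_r}
&\le\mathbb E\prod_r(1+\lambda X_r)
\le\sum_{j\ge0}\lambda^j\sum_{0<r_1<\dots<r_j\le M}\ \prod_{l=1}^j(r_l-r_{l-1})^{-1/2}\\
&\le e^{\gamma M}\sum_{j\ge0}\Big(\lambda\sum_{u\ge1}\frac{e^{-\gamma u}}{\sqrt u}\Big)^j\le2e^{\gamma M},
\end{aligned}
$$

because $\lambda\sqrt{\pi/\gamma}<1/2$. Markov's inequality gives probability at most $2e^{\gamma M-\lambda qM/2}=2e^{-q^2M/256}$. Conditioning gives the claim. ∎

**Claim 2.** *There is a power of two $b=\Theta(\log L)$ such that, with probability at least $1-L^{-6}$,*

$$|p(r')-p(r)-s(r'-r)|\le s\sqrt{b\cdot\max(b,\,r'-r)}\qquad\text{for all }0\le r<r'\le M. \tag{2}$$

*Proof.* In the independent model, the variables $(\text{gap}-s)/s$ are centered and have sub-exponential norm bounded uniformly in $s$. By Bernstein's inequality [Ver18, Theorem 2.8.1], a sum of $u$ of them exceeds $t$ in absolute value with probability at most $2e^{-c\min(t^2/u,\,t)}$. For $t=\sqrt{b\max(b,u)}$ this is at most $2e^{-cb}$. Take a union bound over $r,r'$ and condition. ∎

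### A.2 Proof of Theorem 1

**Gates.** Put $D=d+1$ and $n=TH$, and pad the input and output with zeros to $H$ channels. Let $\mathcal E$ be the set of $TH^2$ entries of an $n\times n$ matrix whose row and column belong to the same position. A *gate* is a real matrix supported on $\mathcal E$. For a tuple of gates $\Theta=(\Theta_1,\dots,\Theta_D)$, define

$$J(\Theta)=W_D\Theta_DW_{D-1}\cdots W_1\Theta_1W_0\in\mathbb R^{M\times L},$$

where $W_0$ inserts the $L$ values and $W_D$ reads the $M$ predictions.

Call $\Theta$ *admissible* if the following matrices have all rows of norm at most $G$: every $\Theta_a$, and every *segment* $W_{a'}\Theta_{a'}\cdots\Theta_{a+1}W_a$ with $0\le a\le a'\le D$. In particular, the sum $\|\Theta\|^2$ of all squared entries is at most $DnG^2$.

On any input, the Jacobians of the position-wise maps form an admissible tuple, and $J(\Theta)_{ri}=\partial y_{L+r}/\partial x_i$. We use nothing about how $\Theta$ depends on the input. This gives the last sentence of the theorem.

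**Removing gates.** Let $S\subseteq\{1,\dots,D\}$ and $e=(e_a)_{a\in S}\in\mathcal E^S$. Define $J^e(\Theta)$ by replacing each $\Theta_a$, $a\in S$, with the matrix that has a single $1$ at $e_a$. Put $Z=(G^2H)^{D+1}$ and

$$Q_S(r,i)=\frac1Z\sum_{e\in\mathcal E^S}J^e(\Theta)_{ri}^2,\qquad q_S=\sigma(Q_S,p).$$

For admissible $\Theta$, each $Q_S$ is a guess. To see this, note that $J^e(\Theta)_{ri}$ is a product of $|S|+1$ entries of segments. Sum its square over the indices from right to left, starting with $i$. Each segment contributes at most $G^2$. Each $e_a$ contributes $H$, the number of choices for its column given its row. The total is at most $Z$.

We will estimate $Q_S$ from noisy gates. The estimate must itself be a guess, so we need an estimator that is very unlikely to overshoot, however large the noise is.

**Claim 3.** *For $0<\eta<1/2$ there are $\nu=O(9^D\log(1/\eta))$ and a continuous $\Psi:\mathbb R^\nu\to[0,\infty)$ with the following property. Let $X$ be any polynomial of degree at most $D$ in independent Gaussians, with mean $\mu$ and variance $v$. For independent copies $X_1,\dots,X_\nu$, with probability at least $1-\eta$,*

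$$\tfrac35(\mu^2-3v)\le\Psi(X_1,\dots,X_\nu)\le\mu^2.$$

*Proof.* For independent copies $X,X'$, the variable $U=XX'-(X-X')^2$ has mean $\mu^2-2v$. Gaussian hypercontractivity [Jan97, Theorem 5.10] states that $\|X\|_4\le3^{D/2}\|X\|_2$. Hence
$$\|U\|_2\le5\|X\|_4^2\le5\cdot3^D(\mu^2+v).$$

By Chebyshev's inequality, an average of $1600\cdot9^D$ copies of $U$ is within $(\mu^2+v)/4$ of its mean with probability at least $3/4$. The median of $O(\log(1/\eta))$ such averages has this accuracy with probability at least $1-\eta$. It then lies in $[\frac34(\mu^2-3v),\frac54\mu^2]$. Let $\Psi$ be $4/5$ times its positive part. ∎

Fix $\eta=1/(2L^2|\mathcal E|^D)$. Adding unused samples if necessary, we have $\nu\ge\log L$ and $\nu=O(9^DD\log(LH))$. Put

$$B=10^4\,\nu DnG^2/M.$$

**Claim 4.** *Fix $S$ and $\varepsilon>0$. Call $p$ $(S,\varepsilon)$-exposed if some admissible $\Theta$ satisfies*

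$$q_S\ge\varepsilon\qquad\text{and}\qquad\sum_{S'\supsetneq S}(B/\varepsilon^2)^{|S'\setminus S|}\,q_{S'}\le\varepsilon/6. \tag{3}$$

*Then $p$ is $(S,\varepsilon)$-exposed with probability at most $16L\,e^{-\varepsilon^2M/5000}$.*

*Proof.* For a list $Y=(Y^1,\dots,Y^\nu)$ of tuples of gates, define

$$\widehat Q_Y(r,i)=\frac1Z\sum_{e\in\mathcal E^S}\Psi\big(J^e(Y^1)_{ri},\dots,J^e(Y^\nu)_{ri}\big).$$

This function of $Y$ does not involve $p$, because the matrices $W_a$ are fixed. Let $\mathcal A_p$ be the set of $Y$ for which $\widehat Q_Y$ is a guess and $\sigma(\widehat Q_Y,p)\ge0.3\varepsilon$.

Put $\rho=\varepsilon^2/B$. Let $\mathbb P_\Theta$ be the law under which the $Y^j$ are independent copies of $\Theta+\rho^{-1/2}\xi$. Here $\xi_{a,f}$, for $1\le a\le D$ and $f\in\mathcal E$, are independent standard Gaussians.

Suppose $p$ is exposed, with witness $\Theta$. By multilinearity,

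$$J^e(\Theta+\rho^{-1/2}\xi)=\sum_{V\subseteq S^c}\rho^{-|V|/2}\sum_{f\in\mathcal E^V}J^{(e,f)}(\Theta)\prod_{a\in V}\xi_{a,f_a}.$$

The monomials in $\xi$ are orthonormal. So entry $(r,i)$ has mean $J^e(\Theta)_{ri}$, and its variances sum over $e$ to $Z\sum_{S'\supsetneq S}\rho^{-|S'\setminus S|}Q_{S'}(r,i)$.

Apply Claim 3 with a union bound over $(e,r,i)$. With $\mathbb P_\Theta$-probability at least $1/2$, we have entrywise

$$\tfrac35\Big(Q_S-3\sum_{S'\supsetneq S}\rho^{-|S'\setminus S|}Q_{S'}\Big)\le\widehat Q_Y\le Q_S.$$

By (3), it follows that $\mathbb P_\Theta(\mathcal A_p)\ge1/2$.

We next replace the noisy gates by pure noise, whose law is $\mathbb P_0$. The likelihood ratio $d\mathbb P_\Theta/d\mathbb P_0$ has second moment $e^{\nu\rho\|\Theta\|^2}\le e^{\varepsilon^2M/10^4}$ under $\mathbb P_0$. By Cauchy–Schwarz, every exposed $p$ therefore satisfies

$$\mathbb P_0(\mathcal A_p)\ge\tfrac14e^{-\varepsilon^2M/10^4}.$$

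Finally, draw $Y\sim\mathbb P_0$ independently of $p$. Applying Claim 1 for each fixed $Y$ gives

$$\tfrac14e^{-\varepsilon^2M/10^4}\,\Pr[p\text{ is exposed}]\le\Pr[Y\in\mathcal A_p]\le4L\,e^{-0.09\,\varepsilon^2M/256}.$$

The claim follows, since $0.09/256-10^{-4}>1/5000$. ∎

**Choosing the thresholds.** Put $\Gamma=7DB$ and

$$\varepsilon_j=\sqrt\Gamma\,M^{-3^{j-D}/2}\qquad(0\le j\le D).$$

This sequence is nonincreasing and satisfies $\varepsilon_{j+1}=\varepsilon_j^3/\Gamma$. Hence $\varepsilon_{j+u}\le\varepsilon_j(\varepsilon_j^2/\Gamma)^u$. Also $\varepsilon_j^2M\ge\Gamma\ge7\cdot10^4D\log L$. By Claim 4, the probability that $p$ is $(S,\varepsilon_{|S|})$-exposed for some $S$ is at most
$$2^D\cdot16L\cdot L^{-14D}\le1/L.$$

Suppose an admissible $\Theta$ has $q_\emptyset\ge\varepsilon_0$. Choose a largest set $S$ with $q_S\ge\varepsilon_{|S|}$, and put $j=|S|$. Every $S'\supsetneq S$ has $q_{S'}<\varepsilon_{|S'|}$, so

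$$\sum_{S'\supsetneq S}(B/\varepsilon_j^2)^{|S'\setminus S|}q_{S'}\le\varepsilon_j\sum_{u\ge1}\Big(D\cdot\frac B{\varepsilon_j^2}\cdot\frac{\varepsilon_j^2}\Gamma\Big)^u=\frac{\varepsilon_j}6.$$

Thus $p$ is $(S,\varepsilon_j)$-exposed. Since always $q_\emptyset\le1$, the gates of our stack satisfy
$$\mathbb E\,q_\emptyset\le\varepsilon_0+1/L\le2\varepsilon_0.$$

**From the Jacobian to $R^2$.** For fixed $p$, each prediction is a $C^1$ function of $x$ with bounded gradient. Gaussian integration by parts and Cauchy–Schwarz give

$$R^2\le\frac2M\sum_r\mathbb E\,y_{L+r}\,x_{p(r)}=\frac2M\sum_r\mathbb E\,J(\Theta)_{r,p(r)}\le2\sqrt{Z\,\mathbb E\,q_\emptyset}\le\sqrt{8Z}\;\Gamma^{1/4}M^{-3^{-D}/4}.$$

Since $n/M=(s+1)H$, we have $\Gamma=O(9^DD^3sHG^2\log(LH))$. Hence $\Gamma^{1/4}=O\big(2^D\sqrt{GH}\,(s\log L)^{1/4}\big)$. Together with $\sqrt Z\le(GH)^{D+1}$ and $D=d+1$, this proves the theorem. ∎

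### A.3 Moving windows in two layers

We use complex channels freely, since a complex convolution consists of four real ones.

**Claim 5.** *Fix windows $[a,a+K)$ whose starting points are at least $2K$ apart, and an integer $\alpha$ coprime to $K$. Let $\beta_a$ be the sum of the integers that an auxiliary channel holds in the window at $a$. Two DLR layers of constant width move the content of position $a+l$ to*

$$a+2K+\big((\alpha l+\beta_a)\bmod K\big),$$

*simultaneously for all windows and all $0\le l<K$. Each convolution applied to the content has operator norm $O(\log 2K)$, and is unitary from its input windows to its output windows.*

The choices $\alpha=-1$ and $\alpha=1$ give reversal and context-dependent cyclic shift, with delay $2K$.

*Proof.* Replacing $\alpha$ by $\alpha+K$ if necessary, assume $\alpha K$ is even. Let $\omega=e^{2\pi i/K}$, and let $\chi(t)=e^{\pi i\alpha t^2/K}$, which has period $K$. The matrix $F_\alpha=K^{-1/2}(\omega^{\alpha jl})_{j,l}$ is unitary. Bluestein's identity is

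$$\omega^{\alpha jl}=\chi(j)\,\overline{\chi(j-l)}\,\chi(l).$$

Multiply position $a+l$ by $\chi(l)$, and erase everything outside the windows. Convolve with the kernel $\kappa(t)=K^{-1/2}\overline{\chi(t)}$ supported on $0<t<2K$. Multiply position $a+K+j$ by $\chi(j)$ for $0\le j<K$, and erase the rest. The spacing ensures that no other window reaches these positions. So one layer applies $F_\alpha$ to every window, with delay $K$. In parallel, a constant kernel with the same support delivers $\beta_a$ to all these positions.

Now multiply position $a+K+j$ by $\omega^{\beta_aj}$, and apply $F_{-1}=F_1^{-1}$ in a second layer. The product $F_1^{-1}\mathrm{diag}(\omega^{\beta_aj})F_\alpha$ sends coordinate $l$ to $\alpha l+\beta_a$ modulo $K$.

For the norm, the matrix $K^{-1/2}(\overline{\chi(j-l)})_{j,l}$ is a unitary circulant. So on its support, $\kappa(t)=K^{-1}\sum_jc_j\omega^{jt}$ with $|c_j|=1$. Its transfer function at $\theta$ therefore has modulus at most

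$$\frac1K\sum_{j=0}^{K-1}\min\big(2K,\ |\sin(\theta/2+\pi j/K)|^{-1}\big)=O(\log2K).\qquad∎$$

### A.4 Proof of Theorem 2

*Packet $r$* consists of the value $x_{p(r)}$ and the integer label $r$. A *lane* is a constant number of channels that hold at most one packet per position, with zeros at empty positions. Values and labels undergo the same convolutions. A position-wise map can read the labels, move packets between lanes, and erase packets.

We first prove correctness for marks satisfying (2).

**Step 1: recursive alignment.** Let $k_j=b\,2^{c_j}$, where $c_0$ is the least integer with $k_0>M$, and $c_{j+1}=\lceil c_j/2\rceil$. Then $k_{j+1}$ divides $k_j$, and $k_{j+1}\ge\sqrt{bk_j}$.

At level $j$, packet $r$ belongs to *group* $\lfloor r/k_j\rfloor$. Put $r_j=k_j\lfloor r/k_j\rfloor$ and
$$\delta_j(r)=p(r)-p(r_j)-s(r-r_j).$$
By (2),

$$|\delta_j(r)|\le sk_{j+1}\le sk_j. \tag{4}$$

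We maintain the following invariant. At level $j$, packet $r$ is at position $\tau_j+sr+\delta_j(r)$, where $\tau_j$ does not depend on the input. Its lane is its group number modulo $6$. In particular, the packets of one group keep their original spacing.

The first layer counts marks with a constant kernel, and delays the values, marks and counts by $\tau_0=sk_1+1$. The count at a marked position is its label. This establishes level $0$.

To pass from level $j$ to level $j+1$, put $k=k_{j+1}$ and $K=3sk$. Assign the new group $g$ to lane $g\bmod6$ and to the window of length $K$ starting at $a_g=\tau_j+s(g-1)k$. Windows in the same lane start $2K$ apart. Packet $r$ has offset
$$s(r-gk)+sk+\delta_j(r)$$
in its window, and this lies in $[0,K)$ by (4). Each new group is contained in an old one, so no two packets share both a position and a lane.

For $g\ge1$, packet $gk$ computes $-\delta_j(gk)$ from its position and label, and writes it in the auxiliary channel. For $g=0$ nothing is written, as $\delta_j(0)=0$. Apply Claim 5 with $\alpha=1$. Since $\delta_j(r)-\delta_j(gk)=\delta_{j+1}(r)$, the new offset is $s(r-gk)+sk+\delta_{j+1}(r)$. This again lies in $[0,K)$, so nothing wraps around. The invariant holds with $\tau_{j+1}=\tau_j+2K$.

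Each level costs two layers. We stop at a level $j_*\ge1$ specified below. In Step 2, we write $k=k_{j_*}$ and $\tau=\tau_{j_*}$.

**Step 2, for (a): finishing at constant width.** Stop when $k=2b$, which takes $O(\log\log L)$ levels. Group $g$ lies in $[a,a+K)$, where $a=\tau+s(g-1)k$ and $K=3sk$. We use standard monotone routing [NS81]. Each packet carries its total delay as another integer. One layer executes one binary digit of the delay, by splitting a lane in two and delaying one part.

First move packet $r$ from its position $t(r)$ to $a+K+r-gk$, with delay $\theta(r)$, executing the least significant digit first. For $r<r'$ in the group, $\theta(r)\ge\theta(r')$. Hence for every $l$,

$$(\theta(r)\bmod2^l)-(\theta(r')\bmod2^l)\le\theta(r)-\theta(r')<t(r')-t(r),$$

and the packets never collide.

Then delay packet $r$ by $(s-1)(r-gk)$, executing the most significant digit first. The partial delays are nondecreasing in $r$, so again there are no collisions. The group stays in $[a,a+2K)$ throughout, and so meets no other group in its lane.

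After $O(\log K)=O(\log s+\log\log L)$ layers, packet $r$ is at $\tau+2sk+sr$.

**Step 2, for (b): finishing in three layers.** Choose an integer $h=\Theta(H)$ with $h\ge8b$ such that $6h$ lanes fit in the width. Stop at the first $j_*\ge1$ with $4k_{j_*}<sh$. Since $c_j=\lceil c_0/2^j\rceil$,

$$j_*\le\log_2\Big(2+\frac{\log L}{\log(sh/b)}\Big)+O(1).$$

This gives the first depth bound in (b), and also the second when $sh\ge b^2$. When $sh<b^2$, the second bound has order $\log\log L$ and follows from the first.

Put packet $r$ in lane $(\lfloor r/k\rfloor\bmod6,\ r\bmod h)$. Two packets in one lane are at least $s$ apart. Within a group this follows from (2) and $h\ge4b$. Across groups, the labels differ by more than $5k$, and it follows from (4). Apply three convolutions with $0/1$ kernels, keeping one copy of each packet after each.

1. Use lags $0,\dots,s-1$. The copies do not overlap. Keep the one whose position is congruent to $\lfloor r/h\rfloor$ modulo $s$.
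2. Use lags $0,s,\dots,2ks$. The copies of packet $r$ lie in $\tau+sr+[-sk,\,3sk+s)$. Packets in the same lane and residue class have labels congruent modulo $sh\ge4k+1$, so the copies do not overlap. Keep the unique copy in $\tau+sr+[sk,\,sk+s)$.
3. Use lags $0,\dots,s-1$. Labels in a lane differ by at least $h\ge2$, so the copies do not overlap. Keep the one at $\tau+sr+sk+s-1$.

**Step 3: removing the spacing.** In both cases, packet $r$ is now at $\tau'+sr$ for a fixed $\tau'$. Since $s\le M^{1/3}$,

$$\tau'=O(j_*sk_1)=O\big(s\sqrt{M\log L}\,\log\log L\big)=o(M).$$

Split the labels into eight intervals of length at most $\lceil M/8\rceil$, each with its own lane. Choose a prime $P$ between $\lceil M/8\rceil$ and $2\lceil M/8\rceil$. For large $L$ we have $P>s$.

Consider one interval $[r_-,r_+]$, and put $a=\tau'+sr_+$. Convolve with ones at lags $0,P,2P,\dots$. In the window $[a,a+P)$, packet $r$ appears at offset $s(r-r_+)\bmod P$, and these offsets are distinct. Claim 5, with $\alpha=s^{-1}\bmod P$ and $\beta_a=r_+-r_-$, moves it to $a+2P+r-r_-$. A final fixed delay of

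$$L+r_--a-2P\ \ge\ M-(r_+-r_-)-\tau'-2P\ \ge\ 0$$

puts it at $L+r$, as required. All windows fit in the sequence, because $\tau'+3P\le M$ and the earlier windows end by position $L+o(M)$.

**Gain and score.** On marks violating (2), we erase packets that have invalid labels or lie outside their windows. If several packets claim the same position and lane, we keep only one.

For every set of marks, all quantities used in decisions are $O(\log L)$-bit integers that do not depend on $x$. We scale the kernels that count marks or deliver $\beta_a$ by $1/T$, so their operator norms are at most $1$. The next map rescales and rounds the result. Marks, labels and delays are also rounded whenever they are read. Smooth interpolation between the integer cases gives $C^1$ maps that are locally constant in all these quantities on inputs of the task. So no gradient passes through a decision.

Given the decisions, the position-wise maps only move entries between lanes, erase them, or multiply them by complex numbers of modulus $1$. These operations are contractions, as are delays and the convolutions of Claim 5 between their windows. In the Jacobian between two stages, only the first and last such convolution can lack a window restriction. Together with the conversions between real and complex channels at the two ends, they contribute a factor $O(\log^2L)$.

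The periodic kernel of Step 3 contributes $O(s)$, which proves the gain bound in (a). In (b), the three kernels of Step 2 contribute a further $s^2(2k+1)$. The total is $O(s^3k\log^2L)\le(sH)^4$ for large $L$.

In both cases the gain is also at most $L^2$, because $s\le L^{1/4}$ and $k\le k_1$. For fixed marks the output is linear in $x$, so its mean squared error is at most $(L^2+1)^2$. The error vanishes under (2). By Claim 2,
$$1-R^2\le L^{-6}(L^2+1)^2\le1/L.\qquad∎$$

### A.5 Proof of Proposition 2

We use the classical fact that a monotone matching is described by a convex potential.

The first layer keeps $x$ and $m$, and convolves $m$ with the kernel $(j)_{j\ge0}$. This makes
$$\psi(t)=t/2+\sum_{i\le t}(t-i)m_i$$
available at position $t$. For $\gamma>0$, put

$$g_t=m_t\exp\big(\gamma(t^2-2Lt-2\psi(t))\big).$$

The second layer convolves $(g_tx_t)_t$ and $(g_t)_t$ with the kernel $(e^{-\gamma j^2})_{j\ge0}$. For $t>L$, the output is the ratio of the two results. The denominator takes only finitely many values, all positive, so the ratio extends to a $C^1$ map.

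Thus $y_{L+r}$ is an average of the marked values $x_t$, with weights proportional to $\exp(2\gamma(rt-\psi(t)))$. From $t=p(r'-1)$ to $t=p(r')$, the quantity $rt-\psi(t)$ changes by

$$\big(r-r'+\tfrac12\big)\big(p(r')-p(r'-1)\big).$$

This is at least $1/2$ for $r'\le r$, and at most $-1/2$ for $r'>r$. So the weight of $x_{p(r')}$ is at most $e^{-\gamma|r-r'|}$ times that of $x_{p(r)}$. The mean squared error therefore tends to $0$ as $\gamma\to\infty$, uniformly over the marks. ∎
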